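# Counting Feedback: What Each Bit of Adaptivity Buys in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner lets the labels it has seen influence the points it labels next. We ask how many bits of such influence it needs. For well-specified logistic regression on a sphere in $\mathbb R^d$, we show that the minimax excess error with $n$ labels and $b$ bits of feedback is of order $\max\{\mathrm{err}^*,2^{-b/(d-1)}\}\,d/n$, where $\mathrm{err}^*$ is the Bayes error. The constants are universal, and the result holds once $n$ exceeds a constant multiple of $d+b$. The case $b=0$ proves a conjecture of Mussmann and Dasgupta: non-adaptive design does not improve on random sampling. In the large-sample, high-dimensional limit, we determine the gain over random sampling to within two percent at every feedback rate. As the noise vanishes the two bounds meet, and each bit per dimension is worth exactly a doubling of the sample size.

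## 1. Introduction

Active learning differs from random sampling in two ways: the learner chooses its points, and the labels feed back into that choice. Mussmann & Dasgupta (2022) measured the combined effect for logistic regression on a sphere. Up to a logarithm, random sampling has excess error $d/n$, while adaptive sampling has excess error $\mathrm{err}^*d/n$.

In this work, we treat the feedback as a resource. Picture a sampler that chooses the points and an analyst who receives all the labels. The analyst may send the sampler $b$ bits in total, over any number of rounds. How much of the factor $\mathrm{err}^*$ can they obtain? Table 1 gives the answer. In particular, the full gain, up to a constant factor, costs $(d-1)\log_2(1/\mathrm{err}^*)\pm O(d)$ bits, however large $n$ is.

*Table 1. Bounds on the expected excess error. Here $c$ and $C$ are universal constants.*

| Restriction on the learner | Result type | Excess error |
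|---|---|---|
| $b$ bits of feedback | Lower bound | $\ge c\max\{\mathrm{err}^*,2^{-b/(d-1)}\}\,d/n$ |
| $b$ bits of feedback | Upper bound | $\le C\max\{\mathrm{err}^*,2^{-b/(d-1)}\}\,d/n$ |
| Queries reveal at most $b$ bits about the target | Lower bound | $\ge c\max\{\mathrm{err}^*,2^{-b/(d-1)}\}\,d/n$ |
| No feedback | Exact as $n\to\infty$ | Same as random sampling |

The difficulty lies in the lower bound. Crediting the learner with $b$ extra bits in Fano's inequality allows the angular error to shrink by $2^{-b/(d-1)}$. Excess error is locally quadratic in the angle, so this gives the wrong exponent. We instead bound the posterior density by the square root of a determinant that does not involve the labels, and show that no design makes this determinant large for many targets. Urysohn's inequality gives a version of the last step with nearly sharp constants.

Our contributions are:

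- Matching finite-sample bounds for every feedback budget.
- A lower bound on how much the queries of any efficient learner reveal about the target.
- The limiting gain as a function of bits per dimension, to within a factor of $1.02$.

Sections 2 and 3 cover earlier work and the setting. Section 4 states the results, and Sections 5 and 6 discuss them. The proofs are in the appendix.

## 2. Related work

Mussmann & Liang (2018) related the data efficiency of uncertainty sampling to the inverse of the limiting error. The closest work to ours is Mussmann & Dasgupta (2022), who proved minimax bounds for random sampling and for unrestricted adaptivity when $n$ is sufficiently large. They left the intermediate settings open and conjectured that non-adaptive design has the rate of random sampling.

For random Gaussian inputs, Hsu & Mazumdar (2024) found the sample complexity at all noise levels up to logarithms. Chardon et al. (2024) gave sharp guarantees for maximum likelihood. Our argument for small samples adapts the counting bound of Long (1995).

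Limited adaptivity is usually measured in rounds. Chaudhuri et al. (2015) show that two rounds suffice asymptotically for likelihood estimation, Gentile et al. (2022) study batched classification, and Baraniuk et al. (2017) obtain exponential error decay from batches of one-bit measurements. In one dimension, Kipnis & Duchi (2022) and Lau & Scarlett (2026) separate adaptive from non-adaptive threshold queries. Canal et al. (2021) view active logistic regression as coding with unrestricted feedback. These results do not quantify the value of a bit of feedback.

Exponents resembling ours occur in two other places. In wireless communication they describe the error of quantizing a direction for a finite-rate feedback link (Jindal, 2006), and our upper bounds use the same idea. In private sequential learning, Xu et al. (2021) show that hiding a target among $L$ alternatives costs a factor $L^{1/d}$ when queries are noiseless and aligned with the axes. Our lower bounds allow arbitrary queries and noise that increases near the boundary.

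## 3. Setting

Let $d\ge5$ and $m=d-1$. Inputs follow the uniform distribution $\nu$ on the unit sphere $S\subset\mathbb R^d$. Labels $y\in\{-1,1\}$ satisfy
$$\Pr(y\mid x)=\sigma(My\,u\cdot x),\qquad \sigma(z)=1/(1+e^{-z}),$$
where $u\in S$ is unknown and $M$ is known. Another input radius can be absorbed into $M$. We assume throughout that $\beta=M/\sqrt m\ge1$. Lemmas 4.1 and 4.2 of Mussmann & Dasgupta (2022) then give
$$\frac1{20\beta}\le \mathrm{err}^*\le\frac8{7\beta}.\tag{1}$$

A learner has a random seed $\omega$. It chooses each query $x_i\in S$ as a function of $\omega$ and the earlier labels, and receives a fresh label $y_i$. After $n$ queries it returns a classifier $\hat f$, which need not be linear. Write $X=(x_1,\dots,x_n)$, $Y=(y_1,\dots,y_n)$ and $T=(\omega,X,Y)$.

**Definition.** A learner *uses $b$ bits of feedback* if, for each value of $\omega$, the sequence $X$ takes at most $2^b$ values as the labels vary.

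This covers every protocol in which a sampler and an analyst share randomness and the sampler can receive at most $2^b$ message histories. The final classifier may use all the labels. The case $b=0$ is non-adaptive design, and $b\ge n$ is unrestricted active learning.

Let $R_n(b)$ be the infimum over such learners of $\sup_u\mathbb E[\mathrm{err}(\hat f)]-\mathrm{err}^*$. Let $R_n^{\rm rand}$ be the same quantity for random sampling. For a given learner, $\bar R$ denotes its expected excess error when $u\sim\nu$.

We write $\psi=\sigma'$, $P_u$ for the projection onto $u^\perp$, and $Z$ for a standard normal variable. A scalar added to an operator stands for that multiple of the identity. Mutual information is in nats. The constants $c,C>0$ are universal and may change from line to line.

## 4. Results

### 4.1. Excess error and angle

The excess error of a linear classifier depends only on its angle $\phi$ with $u$. Call it $\mathcal E(\phi)$. Define
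$$\ell(\phi)=\frac{\beta\phi^2}{1+\beta\phi}.$$
This function is convex and increasing, and is within a factor of two of $\min\{\phi,\beta\phi^2\}$. It satisfies $t^2\ell(\phi)\le\ell(t\phi)\le t\ell(\phi)$ for $0\le t\le1$.

**Lemma 4.1.** *For $\phi\in[0,\pi]$, we have $c\ell(\phi)\le\mathcal E(\phi)\le C\ell(\phi)$. There is $\kappa=\kappa(d,M)>0$ such that $\mathcal E(\phi)\le\kappa(2-2\cos\phi)$ and $\mathcal E(\phi)/\phi^2\to\kappa$ as $\phi\to0$. Every classifier $f$ determines a vector $\hat u\in S$ such that, for every target $u$,*
$$\mathrm{err}(f)-\mathrm{err}^*\ge\mathcal E(\angle(\hat u,u)/2).$$

### 4.2. A bound on the posterior

Let $p_v=\prod_i\sigma(My_i\,v\cdot x_i)$. If $u\sim\nu$, then for any learner the posterior density at $v$, relative to $\nu$, is $p_v/\int p_w\,\nu(dw)$. Put
$$k(z)=\min\{1,4/z^2\},\qquad H_X(v)=\sum_{i=1}^n k(Mv\cdot x_i)\,P_vx_ix_i^TP_v,\qquad\lambda=\frac{2n}{m\beta}.$$
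We regard $H_X(v)$ as an operator on $v^\perp$. It resembles the Fisher information, but the heavier tail of $k$ makes the next bound valid even for very small samples.

**Lemma 4.2.** *If $n\ge m$, then for every $X$, $Y$ and $u$,*
$$\frac{p_u}{\int p_v\,\nu(dv)}\le(C\beta)^m\det(\lambda+H_X(u))^{1/2}.$$

**Lemma 4.3.** *For every $X$,*
$$\int\det(\lambda+H_X(v))\,\nu(dv)\le(e^2\lambda)^m.$$

Choosing among $2^b$ designs can raise the average determinant bound by at most a factor $2^b$. The posterior bound then rises by only $2^{b/2}$. This square root gives the correct exponent.

### 4.3. Lower bounds

**Theorem 4.4.** *For all $n\ge d$ and $b\ge0$,*
$$R_n(b)\ge c\max\{\mathrm{err}^*,2^{-b/(d-1)}\}\frac dn.$$

For larger $n$, it is enough to limit the information carried by the queries.

**Theorem 4.5.** *Let $u\sim\nu$ and $n\ge2d/\mathrm{err}^*$. Every learner with $I(u;X)\le b\ln2$, whatever feedback it uses, satisfies*
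$$\bar R\ge c\max\{\mathrm{err}^*,2^{-b/(d-1)}\}\frac dn.$$

Both theorems are proved in Appendix B.

### 4.4. Algorithm for the upper bound

The algorithm spends its feedback on locating $u$ roughly, and then samples near the estimated boundary. The location step is a coordinatewise search, as in Chen et al. (2017). Sampling in a band follows Balcan et al. (2007). The search may have made mistakes, so we use bands of several widths and combine them by the method of Lepski (1990).

**Algorithm 1.** Let $C_1$ be a large universal constant, and set
$$L=\max\{0,\lfloor\min\{b/m-C_1,\log_2\beta\}\rfloor\},\qquad\theta=2^{-L}.$$
If $L=0$, fix any $a'\in S$ and go to step 3.

1. Label $C(m+L)$ random points. Send the point $a$ of a fixed net that is closest in angle to $\sum y_ix_i$.
2. Take a random orthonormal basis of $a^\perp$. Run $L$ bisection steps in each coordinate, sending every label. Call the resulting direction $a'$.
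3. For each $k\ge0$, label $\lfloor2^{-k-2}n\rfloor$ uniform points from the band $\{x\in S:\sqrt m\,|a'\cdot x|\le3\cdot2^k\theta\}$.
4. Build a confidence cap $B_k$ from each band. Return a point of $\bigcap_{j\ge k}B_j$ for the least $k$ that makes this set nonempty.

Appendix C specifies the net, the bisection grid and the caps.

### 4.5. Upper bounds

**Theorem 4.6.** *If $n\ge d$ and $n\ge C\min\{b,\,d\ln(1/\mathrm{err}^*)\}$, then*
$$R_n(b)\le C\max\{\mathrm{err}^*,2^{-b/(d-1)}\}\frac dn.$$
*Also, $R_n^{\rm rand}\le Cd/n$ for all $n\ge d$.*

Since $R_n(0)\le R_n^{\rm rand}$, Theorems 4.4 and 4.6 show that both are of order $d/n$ for every $n\ge d$. This proves the conjecture of Mussmann & Dasgupta (2022).

### 4.6. The constants

Without feedback, choosing the points does not even improve the leading constant. Let $J_d=\int\psi(Mu\cdot x)(1-(u\cdot x)^2)\,\nu(dx)$, which does not depend on $u$.

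**Theorem 4.7.** *For fixed $d$ and $M$,*
$$\lim_{n\to\infty}nR_n(0)=\lim_{n\to\infty}nR_n^{\rm rand}=\frac{\kappa m^2}{M^2J_d}.$$

Let $\underline G_d(b)$ and $\overline G_d(b)$ be the lower and upper limits of $R_n^{\rm rand}/R_n(b)$ as $n\to\infty$. Both risks decay as $1/n$, so these measure the factor by which feedback reduces the number of labels. Define
$$J(s)=\mathbb E\,\psi(sZ),\qquad\Lambda(\alpha)=\mathbb E\max_{|f|\le1/2}\Big[fZ+\alpha\big(\tfrac14-f^2\big)\Big],\qquad J^+(s)=\inf_{\alpha\ge0}\frac{\Lambda(\alpha)}{\alpha+s}.$$

**Theorem 4.8.** *Fix $\beta\ge1$ and $\rho\ge0$, and let $s=2^{-\rho}\beta$. Then*
$$\frac{J(s)}{J(\beta)}\le\liminf_{d\to\infty}\underline G_d(\rho m)\le\limsup_{d\to\infty}\overline G_d(\rho m)\le\frac{J^+(s)}{J(\beta)}\le1.02\,\frac{J(s)}{J(\beta)}.$$
*As $\beta\to\infty$ with $\rho$ fixed, both $J(s)/J(\beta)$ and $J^+(s)/J(\beta)$ tend to $2^\rho$.*

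The left side is achieved with a single message. The analyst quantizes a pilot estimate, and the sampler draws uniformly from the decision boundary of the quantized vector. Theorems 4.7 and 4.8 are proved in Appendices D and E.

## 5. Discussion

The bounds are uniform in the noise level, so they connect two familiar descriptions of active learning. When the noise is negligible, taking $b$ proportional to $n$ gives an error exponentially small in $n/d$. With noise, the same exponential improvement in $b$ stops at the factor $\mathrm{err}^*$.

Theorem 4.5 also limits privacy. Suppose $n\ge2d/\mathrm{err}^*$ and a learner has $\bar R\le d/(gn)$. Then an observer who sees only its queries gains at least $(d-1)\log_2(cg)$ bits about $u$. Decoy queries cannot prevent this.

Two questions remain open. We have not closed the two percent gap in Theorem 4.8, and we conjecture that its left side is the true limit. Also, the last step of Algorithm 1 uses an estimator based on pairwise tests, which we do not claim runs in polynomial time.

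## 6. Conclusion

For logistic regression on a sphere, the gain of active learning is of order $\min\{2^{b/(d-1)},1/\mathrm{err}^*\}$. Freedom to choose the points gives nothing without feedback. The Bayes error determines how much feedback can be put to use.

# Appendix

Section A collects general lemmas. Sections B and C prove the finite-sample lower and upper bounds. Section D reduces the asymptotic problem to a design problem, which Section E treats in high dimension.

## A. General lemmas

### A.1. Coordinates on the sphere

For $j\le3$ orthonormal vectors $e_i$ and $x\sim\nu$, the vector with entries $z_i=\sqrt m\,e_i\cdot x$ has density $c_{d,j}(1-|z|^2/m)^{(d-j-2)/2}$ on $|z|^2<m$, where $c\le c_{d,j}\le C$. This density is at least $c$ on the unit ball. For $j\le2$ it is at most $Ce^{-|z|^2/8}$. We also use the standard fact that a cap of angular radius $\phi$ has measure at most $\phi^m$.

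### A.2. Proof of Lemma 4.1

Let $W$ be the length of the projection of $x\sim\nu$ onto a fixed plane. Since $2\sigma(z)-1=\tanh(z/2)$, polar coordinates give
$$\mathcal E(\phi)=\frac1\pi\int_0^\phi\mathbb E\tanh\Big(\frac{MW\sin t}2\Big)dt.$$
The claims about $\kappa$ follow with $\kappa=M\,\mathbb EW/(4\pi)$. The comparison with $\ell$ follows from $\mathbb EW\le\sqrt{2/d}$ and
$$\Pr(W\ge m^{-1/2})=(1-1/m)^{(m-1)/2}\ge e^{-1/2}.$$

Now let $\angle(u,v)=\phi$. Wherever the classifiers of $u$ and $v$ differ, $f$ disagrees with one of them. Its excess errors under the two targets therefore sum to at least
$$\frac1\pi\int_0^\phi\mathbb E\tanh\Big(\frac{MW\min\{\sin t,\sin(\phi-t)\}}2\Big)dt=2\mathcal E(\phi/2).$$
Take $\hat u$ to be a target under which the excess error of $f$ is smallest. ∎

### A.3. A logistic inequality

Define
$$F_z(t)=\frac{\sqrt{\sigma(z+t)\sigma(z-t)}}{\sigma(z)}=\sqrt{\frac{1+\cosh z}{\cosh t+\cosh z}}.$$
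This is even in both variables, nonincreasing in $|t|$, and nondecreasing in $|z|$.

**Lemma A.1.** $1-F_z(t)\le t^2/\max\{1,z^2\}$.

*Proof.* Let $A=\max\{1,|z|\}$. We may assume $|t|\le A$. The ratio $(\cosh t-1)/t^2$ increases with $|t|$, and $\cosh A-1\le\cosh z$. Hence
$$1-F_z(t)\le1-F_z(t)^2\le\frac{\cosh t-1}{\cosh z}\le\frac{t^2}{A^2}.\qquad∎$$

## B. Lower bounds

### B.1. From information to error

For $u\sim\nu$, any observation $V$ and any bounded function $g$, the variational formula for relative entropy gives
$$\mathbb E\,g(u,V)\le I(u;V)+\ln\sup_V\int e^{g(v,V)}\nu(dv).\tag{2}$$

**Lemma B.1.** *Every learner has $\bar R\ge c\,\ell(e^{-I(u;T)/m})$.*

*Proof.* Take $\hat u$ from Lemma 4.1 and let $\phi=\angle(\hat u,u)$. The bound on cap measures gives
$$\int e^{-t\angle(\hat u,v)}\nu(dv)\le m!/t^m\le(m/t)^m.$$
Apply (2) with $g=-t\phi$ and $t=m/\mathbb E\phi$. This yields $\mathbb E\phi\ge e^{-1-I(u;T)/m}$. Lemma 4.1 and the convexity of $\ell$ finish the proof. ∎

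### B.2. Proof of Lemma 4.2

Let $D=\{\delta\in u^\perp:|\delta|^2\le m/\lambda\}$. For $\delta\in D$, put
$$\gamma=\sqrt{1-|\delta|^2/M^2},\qquad v(\delta)=\gamma u+\delta/M\in S.$$
Then $1-\gamma\le|\delta|^2/M^2\le m/(2n)\le1/2$. In this chart, $\nu$ has density at least $1/(M^m|S|)\ge(C\beta)^{-m}$, where $|S|$ is the surface area.

Write $z_i=Mu\cdot x_i$. For any real $z$ and $\gamma\ge1/2$,
$$\frac{\partial}{\partial\gamma}\ln\sigma(\gamma z)=z\sigma(-\gamma z)\le1.$$
Thus $\prod_i\sigma(\gamma y_iz_i)\ge e^{-n(1-\gamma)}p_u\ge e^{-m/2}p_u$. Pairing $\delta$ with $-\delta$ now removes the labels:
$$\frac{p_{v(\delta)}+p_{v(-\delta)}}{2p_u}\ge\frac{\sqrt{p_{v(\delta)}p_{v(-\delta)}}}{p_u}=\frac{\prod_i\sigma(\gamma y_iz_i)F_{\gamma z_i}(\delta\cdot x_i)}{p_u}\ge e^{-m/2}\prod_iF_{z_i/2}(\delta\cdot x_i).$$

Let $H=H_X(u)$, and let $\delta$ be a centered Gaussian on $u^\perp$ with covariance $\frac12(\lambda+H)^{-1}$. Its density is at most $\det(\lambda+H)^{1/2}$. Therefore
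$$\int\frac{p_v}{p_u}\nu(dv)\ge(C\beta)^{-m}\det(\lambda+H)^{-1/2}\;\mathbb E\Big[\mathbf 1_D(\delta)\prod_iF_{z_i/2}(\delta\cdot x_i)\Big].$$

The Gaussian correlation inequality says that symmetric convex sets are nonnegatively correlated under a centered Gaussian measure (Royen, 2014). Each factor $F_{z_i/2}(\delta\cdot x_i)$ is a mixture of indicators of symmetric slabs. By Lemma A.1, the last expectation is therefore at least
$$\Pr(\delta\in D)\prod_i(1-a_i),\qquad a_i=k(z_i)\,\mathbb E(\delta\cdot x_i)^2.$$
Markov's inequality gives $\Pr(\delta\in D)\ge1/2$. The definition of $H$ gives $a_i\le1/2$ and $\sum_ia_i\le m/2$. Since $1-a\ge4^{-a}$ on $[0,1/2]$, the expectation is at least $2^{-m-1}$. ∎

### B.3. Proof of Lemma 4.3

For $A\subset\{1,\dots,n\}$, let $\Gamma_A(v)\in[0,1]$ be the Gram determinant of $(P_vx_i)_{i\in A}$. The Cauchy–Binet formula gives
$$\det(\lambda+H_X(v))=\sum_{|A|\le m}\lambda^{m-|A|}\,\Gamma_A(v)\prod_{i\in A}k(Mv\cdot x_i).$$

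Fix $A$ of size $j\ge1$. If its vectors $x_i$ are linearly dependent, then $\Gamma_A=0$. Otherwise, the map $v\mapsto(v\cdot x_i)_{i\in A}$ on $S$ has Jacobian $\sqrt{\Gamma_A}\ge\Gamma_A$. Its nonempty fibers are spheres of dimension $m-j$ and radius at most one.

Let $s_i$ be the area of the unit $i$-dimensional sphere, with $s_0=2$. For $1\le i\le m$,
$$s_i/s_{i-1}=\int_0^\pi\sin^{i-1}t\,dt\ge\sqrt{2\pi/i}\ge2/\sqrt m.$$
Since $\int_{\mathbb R}k=8$, the coarea formula gives
$$\int\Gamma_A(v)\prod_{i\in A}k(Mv\cdot x_i)\,\nu(dv)\le\Big(\frac8M\Big)^j\frac{s_{m-j}}{s_m}\le\Big(\frac4\beta\Big)^j.$$
Summing over $A$ bounds the integral in the lemma by
$$\lambda^m\Big(1+\frac4{\lambda\beta}\Big)^n=\lambda^m\Big(1+\frac{2m}n\Big)^n\le\lambda^me^{2m}.\qquad∎$$

### B.4. Proofs of Theorems 4.4 and 4.5

Let $u\sim\nu$, $\phi_0=e^{-I(u;T)/m}$ and $\tau=2^{-b/m}m/n$. In both theorems $I(u;X)\le b\ln2$, because a learner with $b$ bits of feedback has $I(u;X)\le I(u;X\mid\omega)\le b\ln2$.

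The information $I(u;T)$ is the expected logarithm of the posterior density at $u$. By Lemma 4.2,
$$I(u;T)\le m\ln(C\beta)+\tfrac12\,\mathbb E\ln\det(\lambda+H_X(u)).\tag{3}$$

First, $\operatorname{tr}H_X\le n$, so the determinant is at most $(3n/m)^m$. Hence $\phi_0\ge c\sqrt{m/n}/\beta$. Lemma B.1 and (1) give $\bar R\ge c\,\mathrm{err}^*d/n$.

Second, (2) and Lemma 4.3 give
$$\mathbb E\ln\det(\lambda+H_X(u))\le b\ln2+m\ln(e^2\lambda).$$
Substituting in (3) yields
$$\phi_0\ge c\sqrt{\tau/\beta}.\tag{4}$$
If $n\ge2d/\mathrm{err}^*$, then $\tau\le1/\beta$ by (1), so $\ell(\phi_0)\ge c\tau$. This proves Theorem 4.5.

For Theorem 4.4, represent the labels as $y_i=\operatorname{sign}(Mu\cdot x_i-\xi_i)$, with independent logistic variables $\xi_i$. Fix $\omega$, $\xi$ and one of the possible query sequences. In stereographic coordinates for $u$, each label is the sign of a quadratic polynomial in $m$ variables.

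By Warren (1968), $n\ge m$ such polynomials have at most $(8en/m)^m$ sign patterns without zeros. Zeros occur with probability zero. Consequently,
$$I(u;T)\le I(u;X,Y\mid\omega,\xi)\le b\ln2+m\ln(8en/m),$$
so $\phi_0\ge c\tau$. Together with (4), this gives $\ell(\phi_0)\ge\frac12\min\{\phi_0,\beta\phi_0^2\}\ge c\tau$. Apply Lemma B.1, and note that the worst-case risk is at least $\bar R$. ∎

## C. Upper bounds

### C.1. Locating the target

**Lemma C.1.** *If $L\ge1$ and $2^L\le\beta$, steps 1 and 2 use at most $C_1mL$ labels and $m(L+C_1)$ bits. They return $a'$ with $\mathbb E\angle(a',u)^4\le C2^{-4L}$.*

*Proof.* Let $g$ be the average of $\sqrt m\,y_ix_i$ over $N$ random points. By symmetry $\mathbb Eg=\eta u$, where $\eta=\mathbb E[z\tanh(\beta z/2)]\ge c$ and $z=\sqrt m\,u\cdot x$. Each projection of $\sqrt m\,yx$ is sub-Gaussian with a universal constant. A union bound over a $1/2$-net gives
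$$\Pr(|g-\eta u|>\eta/5)\le2\cdot5^de^{-cN}\le2^{-4L}$$
for $N=C(m+L)$.

Choose $a$ from a net of angular radius $1/4$ with at most $2^{C_1m}$ points. Then $\angle(a,u)\le1/2$ except with probability $2^{-4L}$. The exceptional event contributes at most $\pi^42^{-4L}$ to the fourth moment, so we condition on a value of $a$ with $\angle(a,u)\le1/2$.

Let $e_1,\dots,e_m$ be a uniformly random orthonormal basis of $a^\perp$, taken from an independent part of the seed. Put $t_j=(u\cdot e_j)/(u\cdot a)$. Then $|t|<1$, and $\mathbb E|\sqrt m\,t_j|^p\le C_p$ for every $p\ge1$.

Choose a grid $-1=\gamma_0<\dots<\gamma_{2^L}=1$ for which the numbers $\arctan(\sqrt m\,\gamma_i)$ are equally spaced. Their spacing $\Delta$ lies in $[2^{-L},4\cdot2^{-L}]$. Grid points are therefore at least $\Delta/\sqrt m\ge1/M$ apart.

To compare $t_j$ with a grid point $\gamma$, query $(e_j-\gamma a)/\sqrt{1+\gamma^2}$. The answer is wrong with probability at most $e^{-M|t_j-\gamma|/2}$, because $\cos(1/2)/\sqrt2\ge1/2$. Ordinary bisection selects a grid cell after $L$ comparisons. Let $\hat t_j$ be the point of this cell nearest zero, and let $D$ be the distance from $t_j$ to the cell.

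If $D>0$, the nearer endpoint of the cell was queried and answered wrongly. Each grid point is queried at most once, so
$$\mathbb E[D^p\mid t_j]\le\sum_i|t_j-\gamma_i|^pe^{-M|t_j-\gamma_i|/2}\le C_pM^{-p}.$$
In particular, $\mathbb E(\sqrt mD)^p\le C_p2^{-pL}$. Since $|\hat t_j|\le|t_j|+D$, the mean value theorem for $\arctan$ gives
$$\sqrt m\,|\hat t_j-t_j|\le\big(1+m(|t_j|+D)^2\big)\big(\Delta+\sqrt mD\big).$$
By Cauchy–Schwarz, the right side has fourth moment at most $C2^{-4L}$. Hence
$$\mathbb E|\hat t-t|^4\le m\sum_j\mathbb E|\hat t_j-t_j|^4\le C2^{-4L}.$$

Let $a'$ be the direction of $a+\sum_j\hat t_je_j$. Radial projection from a tangent plane to the sphere does not increase lengths, so $\angle(a',u)\le|\hat t-t|$. Finally, $a'$ and all queries so far are determined by the seed, the net point and the $mL$ bisection labels. ∎

### C.2. Learning in a band

We use the following theorem (Le Cam, 1973; Birgé, 2006), with $h$ the Hellinger distance. Suppose every Hellinger ball in a family $\mathcal P$ can be covered by $e^D$ balls of half its radius, where $D\ge1$. Then $N$ independent draws from any $P\in\mathcal P$ yield an estimate $\hat P\in\mathcal P$ with
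$$\Pr\big(Nh^2(\hat P,P)>CtD\big)\le e^{-t}\qquad(t\ge1).$$

**Lemma C.2.** *Let $a\in S$, $\theta\ge1/\beta$ and $\theta'=\min\{\theta,1\}$. From $N$ labeled uniform points in $\{x\in S:\sqrt m|a\cdot x|\le3\theta\}$, one can compute $\hat u$ such that, whenever $\angle(a,u)\le\theta$,*
$$\Pr\big(\ell(\angle(\hat u,u))>Ct\,\theta'm/N\big)\le e^{-t}\qquad(t\ge1).$$

*Proof.* Let $v,v'$ lie within angle $\theta$ of $a$, and let $\phi=\angle(v,v')$. We show that their laws for one labeled point satisfy
$$c\,\ell(\phi)/\theta'\le h^2(v,v')\le C\,\ell(\phi)/\theta'.\tag{5}$$

Choose orthonormal $e_1,e_2,e_3$ whose span contains $a$, with $v,v'=e_1\cos(\phi/2)\pm e_2\sin(\phi/2)$. Put $z_i=\sqrt m\,e_i\cdot x$. The two logits at $x$ are $p\pm q$, where
$$p=\beta z_1\cos(\phi/2),\qquad q=\beta z_2\sin(\phi/2).$$
The squared Hellinger distance between the two label laws is $1-F_p(q)$. By Section A.1, the band has measure between $c\theta'$ and $C\theta'$. It remains to show that the $\nu$-integral of $1-F_p(q)$ over the band is of order $\ell(\phi)$.

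For the upper bound, Lemma A.1 and $1-F\le1$ give
$$\int_{\mathbb R}(1-F_p(q))\,dp\le4\min\{q^2,|q|\}.$$
If $\phi\le\pi/2$, the density bound of Section A.1 then bounds the integral over the whole sphere by $C\min\{\beta\phi^2,\phi\}$. If $\phi>\pi/2$, it is enough that $\ell(\phi)\ge c$.

For the lower bound, consider the box
$$|z_1|\le\tfrac18\max\{1/\beta,\sin(\phi/2)\},\qquad\tfrac14\le z_2\le\tfrac12,\qquad|z_3|\le\tfrac12.$$
It lies in the band, because $\phi/2\le\theta$ and $\angle(a,e_1)\le2\theta$. Its measure is at least $c\max\{1/\beta,\phi\}$. On the box, $|p|\le\max\{1/8,q/2\}$, so
$$1-F_p(q)\ge\frac{\cosh q-1}{2(\cosh q+\cosh p)}\ge c\min\{1,\beta^2\phi^2\}.$$
Multiplying these bounds proves (5).

For $0<t\le1$, a cap of radius $\phi$ can be covered by $(C/t)^m$ caps of diameter $t\phi$. Also $\ell(t\phi)\le t\ell(\phi)$. Taking $t$ to be a small constant, (5) gives the covering hypothesis with $D=Cm$. The quoted theorem and (5) finish the proof. ∎

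### C.3. Proof of Theorem 4.6

For random sampling, apply Lemma C.2 with $\theta=\max\{\pi,\sqrt m\}$, integrate the tail bound, and use Lemma 4.1.

Now consider Algorithm 1. By Lemma C.1 it uses at most $b$ bits. By (1) and the hypothesis on $n$, steps 1 and 2 use at most $n/2$ labels, as does step 3. We have
$$1/\beta\le\theta\le C\max\{1/\beta,2^{-b/m}\},\qquad\mathbb E\angle(a',u)^4\le C\theta^4,$$
including when $L=0$. Let $k^*$ be the least $k\ge0$ with $\angle(a',u)\le2^k\theta$. The moment bound gives $\mathbb E8^{k^*}\le C$.

Condition on $a'$. Let $\hat u_k$ be the estimate of Lemma C.2 from band $k$, with $\hat u_k=a'$ if that band receives no points. Set
$$\varepsilon_k=C\,8^k\theta m/n,\qquad B_k=\{v\in S:\ell(\angle(v,\hat u_k))\le\varepsilon_k\}.$$
For $k\ge k^*$, Lemma C.2 with $t=3\cdot2^k$ gives $\Pr(u\notin B_k)\le16^{-k}$. This also holds for a band with no points, since then $n<2^{k+2}$ and $\ell(\angle(a',u))\le2^k\theta\le\varepsilon_k$. For large $k$, $B_k=S$.

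Let $K$ be the least $k\ge k^*$ with $u\in\bigcap_{j\ge k}B_j$. Both $u$ and the output $\hat u$ lie in $B_K$, so $\ell(\angle(\hat u,u))\le4\varepsilon_K$. For $k\ge k^*$, the event $K=k+1$ implies $u\notin B_k$. Hence
$$\mathbb E8^K\le\mathbb E8^{k^*}+\sum_{k\ge0}8^{k+1}16^{-k}\le C.$$
Lemma 4.1 and (1) complete the proof. ∎

## D. Large samples

In this section $d$ and $M$ are fixed, and asymptotic notation may depend on them. For a probability measure $\mu$ on $S$, define the operator
$$Q_\mu(v)=\int\psi(Mv\cdot x)\,P_vxx^TP_v\,\mu(dx)$$
on $v^\perp$. Write $Q_X$ when $\mu$ is the empirical measure of the queries.

### D.1. Lower bound

**Lemma D.1.** *For any sequence of learners with $\bar R=O(1/n)$, and any $\varepsilon>0$,*
$$n\bar R\ge\frac\kappa{M^2}\,\mathbb E\operatorname{tr}(Q_X(u)+\varepsilon)^{-1}-o(1).$$

*Proof.* We apply the Cramér–Rao argument to the posterior. Write $\mathbb E_T$ for expectation given $T$. Let $\bar u=\mathbb E_Tu$, let $\hat u$ be its direction (arbitrary if $\bar u=0$), and let
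$$V=\mathbb E_T|u-\hat u|^2=2-2|\bar u|.$$
This choice of $\hat u$ minimizes $V$ over unit vectors. Lemma 4.1 therefore gives $\mathbb EV=O(1/n)$.

The classifier with least posterior risk is the sign of $\eta(x)=\mathbb E_T\tanh(Mu\cdot x/2)$. Taylor's theorem gives $\eta(x)=\tanh(M\bar u\cdot x/2)+O(V)$, uniformly in $x$. Thus this classifier differs from $\operatorname{sign}(\hat u\cdot x)$ only on a set of measure $O(V)$, on which $|\eta|=O(V)$. Every classifier consequently has posterior excess error at least
$$\mathbb E_T\,\mathcal E(\angle(u,\hat u))-O(V^2),\tag{6}$$
and $nV^2\to0$ in probability.

Let $e_j$ be orthonormal eigenvectors of $Q_X(\hat u)$, with eigenvalues $\lambda_j\le1/4$. Fix $j$, and put
$$A=e_j\hat u^T-\hat ue_j^T,\qquad Df(v)=\nabla f(v)\cdot Av,\qquad\mathcal L(v)=\ln p_v.$$
The operator $D$ differentiates along rotations, which preserve $\nu$. Hence $\mathbb E_T[Df]=-\mathbb E_T[f\,D\mathcal L]$ for smooth $f$. Taking $f=D\mathcal L$ gives
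$$\mathbb E_T(D\mathcal L)^2=-\mathbb E_T\big[(Au)^T\nabla^2\mathcal L(u)Au+\nabla\mathcal L(u)\cdot A^2u\big]=n\big(M^2\lambda_j+o_P(1)\big).$$
For the last equality, $A\hat u=e_j$ and $\nabla^2\mathcal L/n$ is uniformly bounded and Lipschitz. Also $\nabla\mathcal L(u)$ is a sum of bounded martingale differences, so $\mathbb E|\nabla\mathcal L(u)|=O(\sqrt n)$.

Fix a small $\delta>0$. Take a smooth $\chi$ with values in $[0,1]$ that vanishes below $\cos\delta$ and has $\chi(1)=1$. For $f_j(v)=\chi(v\cdot\hat u)(v\cdot e_j)$, we have $\mathbb E_TDf_j=1+o_P(1)$. By Cauchy–Schwarz, with probability tending to one,
$$n\,\mathbb E_Tf_j^2\ge\frac1{M^2(\lambda_j+\varepsilon)}.$$

Let $\kappa_\delta=\inf_{0<\phi\le\delta}\mathcal E(\phi)/\phi^2$. Then $\mathcal E(\angle(u,\hat u))\ge\kappa_\delta\sum_jf_j(u)^2$. By (6), $n$ times the posterior excess error is at least
$$\kappa_\delta M^{-2}\operatorname{tr}(Q_X(\hat u)+\varepsilon)^{-1}-o_P(1).$$
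The trace is bounded and Lipschitz in $\hat u$, uniformly in $X$, and excess error is nonnegative. We may therefore replace $\hat u$ by $u$ and take expectations. Finally let $\delta\to0$. ∎

### D.2. Upper bound

**Lemma D.2.** *Suppose a collection of at most $2^b$ measures contains, for every $v\in S$, a measure $\mu$ with $\operatorname{tr}Q_\mu(v)^{-1}\le B$. Then $\limsup_n nR_n(b)\le\kappa B/M^2$. If the collection is $\{\nu\}$, the same bound holds for $R_n^{\rm rand}$.*

*Proof.* Let $v$ be the direction of $\sum y_ix_i$ over $\lceil n^{3/4}\rceil$ random points. The summands are bounded and their mean is a positive multiple of $u$, so $\mathbb E|v-u|^4=O(n^{-3/2})$.

Send the index of the measure $\mu$ assigned to $v$, and draw the remaining $n'$ points from it. Compute the one-step correction
$$\hat t=\frac{Q_\mu(v)^{-1}}{Mn'}\sum_i\big(\mathbf 1[y_i=1]-\sigma(Mv\cdot x_i)\big)P_vx_i.$$
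Given $v$, its mean is $P_vu+O(|u-v|^2)=u-v+O(|u-v|^2)$. The trace of its covariance is at most $(B+O(|u-v|))/(M^2n')$. Hence
$$\mathbb E|v+\hat t-u|^2\le\frac{B+o(1)}{M^2n},$$
uniformly in $u$. Since $|v+\hat t|\ge1$, normalizing this vector does not increase its distance to $u$. Now use $\mathcal E(\phi)\le\kappa(2-2\cos\phi)$. ∎

### D.3. Proof of Theorem 4.7

The operator $Q_\nu(v)$ is $J_d/m$ times the identity. Lemma D.2 gives the upper bound for both risks.

If $b=0$, then $X$ is independent of $u$, so $\mathbb E\operatorname{tr}Q_X(u)=J_d$ by symmetry. By Jensen's inequality,
$$\mathbb E\operatorname{tr}(Q_X(u)+\varepsilon)^{-1}\ge\frac{m^2}{J_d+m\varepsilon}.$$
Apply Lemma D.1 to learners within $o(1/n)$ of the minimax risk, and let $\varepsilon\to0$. ∎

## E. High dimension

### E.1. How many targets one design can serve

Urysohn's inequality (see Schneider, 2014) states that a convex body $K\subset\mathbb R^d$ with support function $h_K$ satisfies
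$$(\operatorname{vol}K/\operatorname{vol}\mathbb B)^{1/d}\le\int h_K\,d\nu,$$
where $\mathbb B$ is the unit ball.

**Lemma E.1.** *For every probability measure $\mu$ on $S$, every $j\in(0,1/4]$ and every $\alpha\ge0$,*
$$\nu\{u:\det Q_\mu(u)\ge(j/m)^m\}\le ed\Big(\frac{\Lambda(\alpha)-\alpha j}{\beta j}\Big)^m.$$

*Proof.* Call the set $A$. Put $t=\Lambda(\alpha)-\alpha j$, which is positive since $\Lambda(\alpha)>\alpha/4$. Let $\varepsilon=t/(Mm^{3/2})$, and consider
$$\mathcal C=\{ru:u\in A,\ 0\le r\le M\},\qquad\Phi(w)=\varepsilon w+\int\big(\sigma(w\cdot x)-\tfrac12\big)x\,\mu(dx).$$
We bound the volume of $\Phi(\mathcal C)$ in two ways.

The map $\Phi$ is the gradient of a strictly convex function, so it is injective. At $w=ru\in\mathcal C$ we have $\psi(w\cdot x)\ge\psi(Mu\cdot x)$. Eigenvalue interlacing then gives $\det\nabla\Phi(w)\ge\varepsilon\det Q_\mu(u)$. Therefore
$$\operatorname{vol}\Phi(\mathcal C)\ge\varepsilon(j/m)^mM^d\,\nu(A)\operatorname{vol}\mathbb B.\tag{7}$$

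For $w=ru\in\mathcal C$, the arithmetic–geometric mean inequality gives $\int\psi(w\cdot x)\,d\mu\ge\operatorname{tr}Q_\mu(u)\ge j$. Since $\psi=\frac14-(\sigma-\frac12)^2$, it follows that $\Phi(\mathcal C)\subset K+\varepsilon M\mathbb B$, where $K$ is the compact convex set
$$K=\Big\{\int f(x)\,x\,\mu(dx):\ |f|\le\tfrac12,\ \int\big(\tfrac14-f^2\big)d\mu\ge j\Big\}.$$
For every $g\in\mathbb R^d$,
$$h_K(g)\le\int\max_{|f|\le1/2}\Big[f\,g\cdot x+\alpha\big(\tfrac14-f^2\big)\Big]\mu(dx)-\alpha j.$$
For standard Gaussian $g$, the right side has expectation $t$, and $\mathbb E|g|\ge\sqrt m$. Thus $\int h_K\,d\nu\le t/\sqrt m$. Urysohn's inequality gives
$$\operatorname{vol}\Phi(\mathcal C)\le(t/\sqrt m)^d(1+1/m)^d\operatorname{vol}\mathbb B.$$
Compare this with (7), and use $m(1+1/m)^d\le ed$. ∎

### E.2. Comparing the two curves

**Lemma E.2.** *For $s>0$, we have $J(s)\le J^+(s)\le1.02J(s)$. Also $J^+(s)<1/4$ and $J^+(s)\le1/(s\sqrt{2\pi})$.*

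*Proof.* The last two bounds follow from $\Lambda(\alpha)\le(\alpha+1/\alpha)/4$ with $\alpha>1/s$, and from $\Lambda(0)=1/\sqrt{2\pi}$.

Let $f_s=\frac12\tanh(sZ/2)$. Gaussian integration by parts gives
$$\mathbb E\big[f_sZ+\alpha(\tfrac14-f_s^2)\big]=(\alpha+s)J(s).$$
Hence $J\le J^+$.

For the remaining bound, take $\alpha=3/s$ and substitute $Z=\alpha v$, $f=\varphi/2$. By symmetry assume $v\ge0$. The expression maximized in $\Lambda(\alpha)$ is $\alpha/4$ times $1+2v\varphi-\varphi^2$. The maximum of the latter over $|\varphi|\le1$ is $1+v^2$ for $v\le1$, and $2v$ for $v\ge1$. The choice $f_s$ corresponds to $\varphi=\tanh(3v/2)$. We bound its relative shortfall from the maximum.

For $v\le1$, the shortfall is at most $(\tanh(3v/2)-v)^2$. The function being squared is concave, vanishes at $0$, and exceeds $-0.1$ at $1$. Its maximum is
$$3^{-1/2}-\tfrac13\ln(2+\sqrt3)<0.14.$$
So the shortfall is at most $0.0196$.

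For $v\ge1$, put $\eta=1-\tanh(3v/2)\le0.1e^{-3(v-1)}$. The relative shortfall is
$$\frac{\eta(2v-2+\eta)}{2v}\le\eta(v-1)+\frac{\eta^2}2\le\frac{0.1}{3e}+0.005<0.0196.$$

Taking expectations gives $(\alpha+s)J(s)\ge0.9804\,\Lambda(\alpha)$, and $1/0.9804<1.02$. ∎

### E.3. Proof of Theorem 4.8

As $d\to\infty$ with $\beta$ fixed, $J_d\to J(\beta)$. By Theorem 4.7 and Lemma E.2, we may assume $\rho>0$. Let $b=\rho m$.

*Upper bound on the gain.* Fix $j\in(J^+(s),1/4]$. Choose $\alpha$ with $\Lambda(\alpha)-\alpha j<sj$. For each seed, apply Lemma E.1 to each of the at most $2^b$ possible query sequences. Since $u$ is independent of the seed, a union bound gives
$$\Pr\big(\det Q_X(u)\ge(j/m)^m\big)\le\eta_d:=ed\Big(\frac{\Lambda(\alpha)-\alpha j}{sj}\Big)^m.$$
This holds for every $n$ and every learner with $b$ bits, and $\eta_d\to0$.

The eigenvalues of $Q_X$ lie in $[0,1/4]$. Outside the event above, for $\varepsilon\le1/2$,
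$$\operatorname{tr}(Q_X(u)+\varepsilon)^{-1}\ge m\det(Q_X(u)+\varepsilon)^{-1/m}\ge m\big((j/m)^m+m\varepsilon\big)^{-1/m}.$$
Apply Lemma D.1 to nearly minimax learners, and let $\varepsilon\to0$. This gives
$$\liminf_n nR_n(b)\ge(1-\eta_d)\frac{\kappa m^2}{M^2j}.$$
By Theorem 4.7, $\overline G_d(b)\le j/((1-\eta_d)J_d)$ for large $d$. Let $d\to\infty$ and then $j\downarrow J^+(s)$.

*Lower bound on the gain.* Fix $\theta\in(0,\pi/2)$ with $\sin\theta>2^{-\rho}$. The sphere can be covered by $(\sin\theta)^{-m(1+o(1))}$ caps of angular radius $\theta$ (Wyner, 1967). For large $d$ this number is at most $2^b$. To each center $a$, assign the uniform measure $\mu_a$ on $S\cap a^\perp$.

Let $\angle(a,v)=\phi\le\theta$, and let $\zeta$ be one coordinate of a uniform unit vector in $\mathbb R^m$. By symmetry, the eigenvalues of $Q_{\mu_a}(v)$ are
$$\cos^2\phi\;\mathbb E[\psi(M\zeta\sin\phi)\zeta^2]\qquad\text{and}\qquad\frac{\mathbb E[\psi(M\zeta\sin\phi)(1-\zeta^2)]}{m-1},$$
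with multiplicities $1$ and $m-1$. Both decrease with $\phi$. At $\phi=\theta$, after multiplication by $m$, they converge to a positive constant and to $J(\beta\sin\theta)$, respectively.

Lemma D.2 therefore applies with $B=(1+o(1))m^2/J(\beta\sin\theta)$. Together with Theorem 4.7, this gives
$$\liminf_{d\to\infty}\underline G_d(b)\ge J(\beta\sin\theta)/J(\beta).$$
Now let $\sin\theta\downarrow2^{-\rho}$.

*The remaining claims.* The factor $1.02$ comes from Lemma E.2. Since $\int\psi=1$, we have $sJ(s)\to1/\sqrt{2\pi}$ as $s\to\infty$. By Lemma E.2, $sJ^+(s)$ has the same limit. Both ratios in the theorem thus tend to $\beta/s=2^\rho$. ∎
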